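# The Staircase Threshold for Subspace Tracking from Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for subspace tracking from missing data (ST-miss) under non-random erasures bound two quantities: the missing fraction per column, $\kappa/(\mu r)$, and the missing fraction per row, $b$. Here $r$ is the dimension of the subspace and $\mu$ is its incoherence. We ask how much of one bound can be exchanged for the other. The answer is a staircase: almost sure exact recovery is possible if and only if
$$\kappa<1-\frac1{\lceil 1/b\rceil}.$$
Below the staircase, a deterministic polynomial-time algorithm recovers the subspace from $\Theta(r)$ frames. Above it, if $b<1/2$, accuracy $\epsilon$ takes $\Theta(r/\epsilon^2)$ frames, although the data are noise-free. If $b\ge1/2$, no number of frames suffices there. We also show that the update step of NORST-miss is locally contractive and stable to noise everywhere below the staircase.

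## I. Introduction

In ST-miss, incomplete vectors (frames) arrive one at a time from an $r$-dimensional subspace of $\mathbb R^n$ that occasionally changes. The tracking delay is the number of frames needed to learn a new subspace. Occlusions and transmission failures are rarely independent, so it is useful to have guarantees that restrict only the *number* of erasures in each row and column.

**Brief review of related work.** Narayanamurthy, Daneshpajooh and Vaswani [1] gave such a guarantee for the NORST-miss algorithm. In our notation, it needs $\kappa\le0.01$ and $b\le0.001/f^2$, where $f$ is the condition number of the coefficients' covariance. Its delay is $O(f^2r\log n\log(1/\epsilon))$. Later work [2], [3] relaxes other assumptions but still needs small constants. It is asked in [1] whether the column bound can be weakened. We study the two bounds jointly: which pairs $(\kappa,b)$ permit tracking, and with what delay?

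**Contributions.** (1) We determine the region of exact recovery. We also determine the order of the minimax delay everywhere except on the jumps of the staircase.

(2) If each row is missing at most $h$ times, we show that the number of frames needed for exact recovery is $\lfloor1/(1-\kappa)\rfloor h+\Theta(r)$ whenever $1/(1-\kappa)$ is not an integer. The upper bound allows erasures that depend on the data and involves no condition number.

(3) We prove a spectral gap that holds throughout the exact region. It gives a guarantee for noisy data.

**Organization.** Sec. II gives the algorithm and the results, Sec. III compares them with prior art, and Sec. IV treats outliers. We conclude in Sec. V. Proofs are in the appendices.

### A. Notation

We write $'$ for transpose, $\dagger$ for pseudo-inverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The matrix $I_T$ consists of the columns of the identity indexed by $T$, and $P_{[S]}$ consists of the rows of $P$ indexed by $S$. A basis matrix has orthonormal columns. For two basis matrices of equal size, $\operatorname{dist}(U,P)=\|(I-UU')P\|=\|UU'-PP'\|$.

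The leverage $\pi_i$ is the squared norm of row $i$ of $P$, and $\pi(T)=\sum_{i\in T}\pi_i$. The matrix $P$ is $\mu$-incoherent if $\max_i\pi_i\le\mu r/n$. The letters $C,c$ denote positive constants that may change between uses.

### B. Problem Statement

Consider $\alpha$ consecutive frames during which the subspace is constant:
$$y_t=\mathcal P_{\Omega_t}(\ell_t+\nu_t),\qquad \ell_t=Pa_t,\qquad t=1,\dots,\alpha .$$
Here $P$ is an unknown $n\times r$ basis matrix, and $r<n$ is known. The operator $\mathcal P_{\Omega_t}$ zeroes the entries in the known set $T_t=\Omega_t^c$. The noise $\nu_t$ is zero except in Sec. II-C. Let $Y,L,A$ be the matrices with columns $y_t,\ell_t,a_t$.

An estimator for one such window gives a tracker for piecewise constant subspaces. One applies it to the latest $\alpha$ frames, and its guarantee resumes $\alpha$ frames after each change.

### C. Identifiability assumptions

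**Definition 1.1.** Let $\kappa>0$ and $0<b<1$. An instance $(P,T_1,\dots,T_\alpha)$ is *$(\kappa,b)$-admissible* if, for some $\mu$, the following hold:

1. $P$ is $\mu$-incoherent;
2. $|T_t|/n\le\kappa/(\mu r)$ for all $t$;
3. each row is missing in at most $\lceil b\alpha\rceil$ frames.

Our upper bounds use the first two conditions only through their consequence $\pi(T_t)\le\kappa$.

**Definition 1.2.** In the *Gaussian model*, the pattern is fixed and the $a_t$ are i.i.d. $N(0,\Lambda)$. The unknown $\Lambda$ has extreme eigenvalues $\lambda^\pm$ with $\lambda^+/\lambda^-\le f$. The *minimax delay* $D(\epsilon)$ is the least $\alpha$ for which some estimator achieves $\operatorname{dist}(\hat P,P)\le\epsilon$ with probability at least $2/3$, for every $n$ and every admissible instance.

Define $\kappa^*(b)=1-1/\lceil1/b\rceil$. For $\kappa<1$, define
$$m=\Big\lfloor\frac1{1-\kappa}\Big\rfloor,\qquad \eta=1-\kappa-\frac1{m+1}.$$
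Then $0<\eta\le\frac1{m(m+1)}$, and $\kappa<\kappa^*(b)$ is equivalent to $mb<1$.

The following example gives the corners of the staircase.

**Block instance.** Take integers $p\ge2$, $r\ge p-1$ and $q\ge1$. Split $n=pqr$ rows into $r+1$ blocks. The first $p$ blocks have size $(p-1)q$, and the others have size $pq$. Let the columns of $H$ be the normalized block indicators. For a unit vector $w\in\mathbb R^{r+1}$, let $P_w$ be a basis matrix for $\{Hz:w'z=0\}$. A row in block $j$ has leverage $1-w_j^2$ divided by the size of that block.

Let $w^\circ$ equal $p^{-1/2}$ on its first $p$ coordinates and zero elsewhere. Then every row of $P_{w^\circ}$ has leverage $r/n$, so $\mu=1$. Erase the first $p$ blocks cyclically, one per frame. The resulting instance is $(1-1/p,\,1/p)$-admissible.

Every frame hides one term of the equation $w'z=0$, so that equation can never be tested. It can be learned only from the distribution of the visible terms. Our main result says that there is no other obstruction.

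## II. The anchor algorithm and guarantees

### A. The anchor algorithm

Let $O_i$ be the set of frames in which row $i$ is observed, and let $G(S)=\bigcap_{i\in S}O_i$. An *anchor* is a set of $r$ linearly independent rows of $P$. If a row is observed together with an anchor in $r$ frames, we can express it in terms of that anchor.

The algorithm selects anchors greedily, favoring frames that earlier anchors did not cover. It then intersects all the linear relations it has found.

**Algorithm 1.** Set $K=\lceil8\eta^{-2}\log(\alpha/r)\rceil$ and $N(t)=0$ for all $t$. For $k=1,\dots,K$, do the following.

1. Choose weights $\omega_t\propto e^{-\eta N(t)/2}$ that sum to one. Give row $i$ the cost $c_i=\sum_{t\notin O_i}\omega_t$.
2. Start with $S=\emptyset$ and scan the rows $i$ in nondecreasing order of cost.
   - If $|G(S\cup\{i\})|<r$, add $i$ to $S$, call the round *void*, and end the scan.
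   - Otherwise, add $i$ to $S$ if the submatrix of $Y$ with rows $S\cup\{i\}$ and columns $G(S\cup\{i\})$ has independent rows. End the scan when $|S|=r$.
3. Set $S_k=S$ and $G_k=G(S)$. Increase $N(t)$ by one for each $t\in G_k$.
4. If the round is not void, consider each $i\notin S_k$ with $|G_k\cap O_i|\ge r$. Find $u$ such that $(y_t)_i=u'(y_t)_{S_k}$ for all $t\in G_k\cap O_i$, and record the equation $x_i=u'x_{S_k}$.

Output the space of all $x\in\mathbb R^n$ that satisfy the recorded equations. Complete each frame by least squares (LS) in this space.

### B. Main Result: noise-free ST-miss and matrix completion

**Theorem 2.1 (Phase diagram).** *Fix $\kappa>0$, $b\in(0,1)$ and $f\ge1$. Let $r\ge\lceil1/b\rceil-1$, and let $\epsilon>0$ be small enough in terms of $\kappa$ and $b$. With implied constants depending only on $\kappa,b,f$,*
$$D(\epsilon)=\begin{cases}\Theta(r)&\text{if }\kappa<\kappa^*(b),\\[2pt] \Theta(r/\epsilon^2)&\text{if }\kappa>\kappa^*(b)\text{ and }b<1/2,\\[2pt] \infty&\text{if }\kappa\ge\kappa^*(b)\text{ and }b\ge1/2.\end{cases}$$
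*Moreover, some finite $\alpha$ permits almost sure exact recovery on all admissible instances if and only if $\kappa<\kappa^*(b)$.*

| Row fraction $b$ | Exact recovery if and only if | Delay for $\kappa>\kappa^*(b)$ |
|---|---|---|
| $[1/2,1)$ | $\kappa<1/2$ | infinite |
| $[1/3,1/2)$ | $\kappa<2/3$ | $\Theta(r/\epsilon^2)$ |
| $[1/4,1/3)$ | $\kappa<3/4$ | $\Theta(r/\epsilon^2)$ |
| $[1/5,1/4)$, and so on | $\kappa<4/5$ | $\Theta(r/\epsilon^2)$ |

For example, raising the row fraction from $50\%$ to $99\%$ costs nothing in the column bound. Lowering it from $50\%$ to $49\%$ enlarges that bound by a third.

The theorem also answers the question of [1] about the column bound. However small the constant $b$ is, no algorithm can allow a column fraction $1/(\mu r)$ and keep a delay logarithmic in $1/\epsilon$. If a delay of order $r/\epsilon^2$ is acceptable and $b<1/2$, estimating the subspace needs no column bound at all.

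The first case follows from a deterministic statement.

**Theorem 2.2 (Exact recovery).** *Suppose that $\pi(T_t)\le\kappa<1$ for all $t$, that each row is missing at most $h$ times, and that every $r$ of the $a_t$ are linearly independent. If*
$$\alpha\ge mh+3(m+1)r/\eta,\tag{1}$$
*then Algorithm 1 returns $\operatorname{span}(P)$ and $L$. For fixed $\kappa$ and $\alpha=O(r)$, it uses $O(nr^3)$ arithmetic operations and $O(nr)$ memory.*

*Conversely, suppose that $1/(1-\kappa)$ is not an integer, $r\ge m-1$, and $\alpha<mh+r$. Then two instances with different subspaces satisfy all the hypotheses except (1) and produce the same observations.*

As an example in matrix completion, let $L$ have a $\mu$-incoherent column space and columns in general position. Theorem 2.2 completes $L$ whenever each column loses at most $n/(4\mu r)$ entries and each row retains at least $24r$ entries. The erasures may be chosen after seeing $L$.

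### C. Main Result: ST-miss with noise

Algorithm 1 uses exact rank tests. The next result shows that the threshold does not depend on exact arithmetic.

Given an estimate $U$, put $\Psi=I-UU'$. The NORST-miss update [1] fills in a fresh mini-batch of $\alpha$ frames by projected LS:
$$\hat\ell_t=(I-J_t)y_t,\qquad J_t=I_{T_t}(I_{T_t}'\Psi I_{T_t})^{-1}I_{T_t}'\Psi .\tag{2}$$
It then returns the top $r$ left singular vectors of $[\hat\ell_1,\dots,\hat\ell_\alpha]$.

**Theorem 2.3 (Stability).** *Let $\kappa<\kappa^*(b)$ and $\gamma=\eta(1-mb)/(5m)$. There are $d_0,\sigma_0,C>0$, depending only on $\kappa,b,f$, with the following property.*

*Assume the Gaussian model, with every mini-batch admissible. Let the $\nu_t$ be i.i.d. $N(0,\Sigma_v)$ and independent of the coefficients, with*
$$\|\Sigma_v\|\le\sigma^2\lambda^-,\qquad \operatorname{tr}\Sigma_v\le r_v\sigma^2\lambda^-,\qquad\sigma\le\sigma_0 .$$
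*Let $s\ge r+r_v$ and $\alpha\ge Cs$. Let $\hat P_0$ be independent of the mini-batches, with $\operatorname{dist}(\hat P_0,P)\le d_0$. Then, with probability at least $1-8ke^{-s}$, the $k$-th update satisfies*
$$\operatorname{dist}(\hat P_k,P)\le(1-\gamma/2)^kd_0+C\sigma .$$
*If $b<1/2$, one extra mini-batch supplies such a $\hat P_0$ with probability at least $1-2e^{-s}$.*

Thus $f$ affects the batch size and the required initial accuracy, but not the tolerable missing fractions.

## III. Detailed discussion of prior art

**ST-miss.** The analyses in [1]–[3] treat the fill-in error as sparse data-dependent noise. This produces a contraction factor of order $\sqrt b\,f$, and hence the condition $b\le c/f^2$. We instead bound the linearized update, using the spectral gap of Lemma D.1.

The coefficient assumptions are not nested. The guarantee of [1] allows bounded discrete coefficients. Theorem 2.2 allows independent coefficients with any densities, and Theorems 2.1 and 2.3 are stated for Gaussians.

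**Deterministic matrix completion.** Guarantees for adversarial errors or erasures, such as [4], [5], assume incoherence on both sides. They tolerate a fraction of order at most $1/(\mu r)$ in both rows and columns.

Pimentel-Alarcón, Boston and Nowak [6], [7] characterize patterns that identify *almost every* subspace. Recovering a subspace as the kernel of relations learned from fully observed $(r+1)\times r$ submatrices appears in [6]. We need a statement for *every* incoherent subspace, and the instances that decide the threshold are non-generic. Our contribution is to show that enough such submatrices exist, and can be found efficiently, right up to the threshold.

**PCA with missing data.** Our upper bound in the middle phase uses the pairwise-complete covariance estimator; see [8]. Zhu, Wang and Samworth [9] combine it with iterated imputation and SVD. The case $p=2$ of the block instance is an incoherent, rank-$r$ version of their non-identifiability example. We know of no earlier appearance of the staircase, or of the noise-free $r/\epsilon^2$ lower bound just beyond it.

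**Borrowed tools.** Algorithm 1 combines the matroid greedy algorithm [10] with multiplicative weights [11]. Yan et al. [12, Appendix B] also use a weight-ordered greedy row basis, in proving identifiability under random sampling. Lemma C.1 adapts the variational method as used in [13]. Lemma D.1 uses the determinantal measure on row bases [14].

## IV. Robust ST with missing entries

The same staircase governs errors at unknown positions. Fix $\mu$. In addition to the erasures, allow arbitrary outliers in at most a fraction $\kappa_o/(\mu r)$ of each column and in at most $\lceil b_o\alpha\rceil$ entries of each row.

An *explanation* of the data consists of such outliers and a matrix $L=PA$, where $P$ is $\mu$-incoherent and every $r$ columns of $A$ are independent.

**Corollary 4.1.** *Suppose that $b+2b_o<1$ and $\kappa+2\kappa_o<\kappa^*(b+2b_o)$. If $\alpha\ge Cr$, with $C$ depending only on these four parameters, then all explanations have the same $L$.*

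*Without erasures, this condition is sharp. Suppose that $2b_o<1$, $2\kappa_o\ge\kappa^*(2b_o)$ and $r\ge\lceil1/(2b_o)\rceil-1$. Then, for every $\alpha$, some data have two explanations with $\mu=1$ and different subspaces.*

This is an identifiability statement. We do not give an efficient algorithm for outliers.

## V. Conclusions and Open Questions

The row and column bounds of ST-miss trade off along a staircase. Crossing it changes the delay from order $r$ to order $r/\epsilon^2$, or to infinity. Three questions remain.

1. On the jumps, where $\kappa=\kappa^*(b)$ and $b<1/2$, almost sure exact recovery fails and $O(r/\epsilon^2)$ frames suffice. What is the order of the delay there?
2. Can the factor $1/\eta$ be removed from (1)?
3. For $b\ge1/2$, Theorem 2.3 assumes an initial estimate. Is there a simple initializer for noisy data in that range?

## Appendix A: Proof of the upper bound in Theorem 2.2

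If $|G(S)|\ge r$, then the $a_t$ with $t\in G(S)$ span $\mathbb R^r$. The corresponding submatrix of $Y$ therefore has the same row relations as $P_{[S]}$. So every rank test is correct, and every recorded equation holds on $\operatorname{span}(P)$.

**Lemma A.1.** *In every round, void or not, $\sum_{t\in G_k}\omega_t\ge1-\kappa$.*

*Proof.* Number the rows in scan order. Let $S^*=\{i_1<\dots<i_r\}$ be the row basis that a greedy scan of $P$ itself would select. The returned set has the form $\{i_1,\dots,i_{j-1},i\}$ with $i\le i_j$, so its cost is at most that of $S^*$.

For every prefix $F$ of the scan order,
$$\pi(F)=\|P_{[F]}\|_F^2\le\operatorname{rank}P_{[F]}=|F\cap S^*|,$$
with equality when $F$ contains all rows. Since the costs are nondecreasing, summation by parts gives
$$\sum_{i\in S^*}c_i\le\sum_i\pi_ic_i=\sum_t\omega_t\,\pi(T_t)\le\kappa .$$
By a union bound, the weight outside $G_k$ is at most the cost of $S_k$. ∎

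Call frame $t$ *covered* if it belongs to at least $K(\frac1{m+1}+\frac\eta2)$ of the sets $G_k$.

**Lemma A.2.** *At most $r$ frames are not covered.*

*Proof.* Put $\theta=\eta/2$. By Lemma A.1, each round multiplies $\sum_te^{-\theta N(t)}$ by at most
$$1-(1-e^{-\theta})(1-\kappa)\le e^{-(1-\kappa)\theta+\theta^2/2}.$$
An uncovered frame contributes at least $e^{-K\theta(1-\kappa-\theta)}$ to the final sum. Hence there are at most $\alpha e^{-K\theta^2/2}\le r$ such frames. ∎

**The equations have no other solutions.** Suppose that $x\notin\operatorname{span}(P)$ satisfies all of them. For a non-void round $k$, let
$$x^k=x-PP_{[S_k]}^{-1}x_{S_k}.$$
This is the unique element of $x+\operatorname{span}(P)$ that vanishes on $S_k$, and it is nonzero. The equation recorded for $(k,i)$ says that $x^k_i=0$. Thus
$$x_i^k\ne0\quad\Longrightarrow\quad|G_k\cap O_i|<r.\tag{3}$$

Group the non-void rounds into classes according to the value of $x^k$. Put the void rounds into one further class. Two facts follow.

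(a) *If $k$ and $l$ lie in different classes, then $|G_k\cap G_l|<r$.* This is clear if either round is void. Otherwise, uniqueness shows that $x^k_i\ne0$ for some $i\in S_l$. Since $G_l\subseteq O_i$, (3) applies.

(b) *Each class has a witness row $i$ such that $|G_k\cap O_i|<r$ for every round $k$ in the class.* For a non-void class, take any $i$ in the support of its common vector. For the void class, any row works.

Call a class *heavy* if it contains more than $K/(m+1)$ rounds, and *light* otherwise. There are at most $m$ heavy classes. Let $W$ be the set of covered frames in which the witnesses of all heavy classes are observed. Then $|W|\ge\alpha-r-mh$.

Count the pairs $(k,t)$ with $t\in G_k\cap W$. Let $M_H$ and $M_L$ be the numbers of pairs with $k$ in a heavy and a light class, respectively. By (b), $M_H\le Kr$.

For each pair counted by $M_L$, at least $K\eta/2$ rounds $l$ outside the class of $k$ also have $t\in G_l$. By (a), there are at most $K^2r$ such triples $(k,l,t)$. Hence $M_L\le2Kr/\eta$.

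Every frame of $W$ is covered, so $K|W|/(m+1)\le M_H+M_L$. Since $\eta\le1/2$,
$$\alpha\le mh+(m+2)r+2(m+1)r/\eta<mh+3(m+1)r/\eta .$$
This contradicts (1). Finally, $\|P_{[T_t]}\|^2\le\kappa<1$, so $P_{[\Omega_t]}$ has rank $r$ and LS recovers $\ell_t$.

**Complexity.** For fixed $\kappa$ and $\alpha=O(r)$, we have $K=O(1)$. There are then $O(n)$ rank tests and solves, each costing $O(r^3)$.

Let $R$ be the union of the anchors. There is at least one anchor, because $n>r$ forces at least one equation. Every coordinate $i\notin R$ occurs in some equation. Otherwise the $i$-th unit vector would lie in $\operatorname{span}(P)$ while vanishing on an anchor. Eliminating these coordinates leaves $O(n)$ equations in $|R|=O(r)$ unknowns. They can be solved in $O(nr^2)$ time and $O(nr)$ memory. ∎

## Appendix B: Lower bounds and proof of Corollary 4.1

We use the block instance and write $\ell_t=Hz_t$. Observing a frame with block $j$ erased is equivalent to observing $z_t$ without its $j$-th coordinate. With $\Lambda=I$, this vector has law
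$$N(0,\ I-w_{-j}w_{-j}'),\tag{4}$$
where $w_{-j}$ is $w$ without its $j$-th coordinate. The least eigenvalue of this covariance is $w_j^2$. Let $w^\bullet$ be $w^\circ$ with its first coordinate negated. Then $P_{w^\bullet}$ is also $1$-incoherent.

**No exact recovery when $\kappa\ge\kappa^*(b)$.** Take $p=\lceil1/b\rceil$. With cyclic erasures, both $w^\circ$ and $w^\bullet$ give admissible instances for every $\alpha$. By (4), their data laws are mutually absolutely continuous. No estimator is almost surely correct for both.

If $b\ge1/2$, then $p=2$. In both cases (4) equals $N(0,\operatorname{diag}(1/2,1,\dots,1))$. The two subspaces are at distance $1$, so $D(\epsilon)=\infty$ for $\epsilon<1/2$.

**The bound $D(\epsilon)\ge cr/\epsilon^2$ when $\kappa>\kappa^*(b)$.** Keep $p=\lceil1/b\rceil$. For $u\perp w^\circ$ with $\|u\|\le48\epsilon$, put
$$w(u)=\sqrt{1-\|u\|^2}\,w^\circ+u .$$
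Since $1/p>1-\kappa$, for small $\epsilon$ we have $w_j(u)^2\ge\max\{1-\kappa,\,1/(2p)\}$ for all $j\le p$. Each $P_{w(u)}$ is then $\mu$-incoherent with $\mu=\kappa/(1-1/p)$, and the instance is admissible.

By volume comparison, a maximal $3\epsilon$-separated set of such $u$ has at least $16^r$ points. The distance between two of the resulting subspaces is the sine of the acute angle between their normals. It is therefore at least $3\epsilon/\sqrt2>2\epsilon$.

For two covariances $\Sigma_1,\Sigma_2$ of the form (4) in this family, the two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}\big[\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\big]\le2p^2\|\Sigma_1-\Sigma_2\|_F^2\le Cp^2\epsilon^2 .$$
By Fano's inequality, the average probability of an error larger than $\epsilon$ is at least
$$1-\frac{C\alpha p^2\epsilon^2+\log2}{r\log16}.$$
This exceeds $1/3$ whenever $\alpha\le cr/(p^2\epsilon^2)$.

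**The converse in Theorem 2.2.** First let $m\ge2$, and take $p=m$. Erase block 1 for $h$ frames, then block 2 for $h$ frames, and so on up to block $m$, stopping if the window ends. At most $r-1$ frames are complete.

Choose the $z_t\perp w^\circ$ in general position. Arbitrarily close to $w^\circ$, there is a unit vector $w\ne w^\circ$ orthogonal to the $z_t$ of all complete frames. Leave those frames unchanged. In a frame that misses block $j$, replace $z_t$ by
$$\tilde z_t=z_t-(w'z_t/w_j)\,e_j\in w^\perp ,\tag{5}$$
where $e_j$ is the $j$-th unit vector. The observations do not change. For $w$ close enough to $w^\circ$, general position persists. So does the column bound, because $\kappa>1-1/m$.

For $m=1$, let $P$ consist of the normalized indicators of $r$ equal blocks, with $n\ge2r/\kappa$. Erase row 1 in the first $h$ frames. Perturb that row by a small nonzero vector orthogonal to all $a_t$ with $t>h$. The new span is different and $2$-incoherent, and the observations are the same. ∎

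**Proof of Corollary 4.1.** Given two explanations, also erase the outlier positions of both. The two low-rank matrices agree on all remaining entries. The new pattern has column parameter $\kappa+2\kappa_o$, and each row is missing at most $(b+2b_o)\alpha+3$ times. For $\alpha\ge Cr$, Theorem 2.2 recovers both matrices from the same input. Hence they are equal.

For sharpness, take $p=\lceil1/(2b_o)\rceil$ and $q$ even. Choose generic $z_t\perp w^\circ$. Define $\tilde z_t$ by (5), with $w=w^\bullet$ and $j$ cycling through $1,\dots,p$. The map (5) is a bijection between the two hyperplanes, so the $\tilde z_t$ are also in general position.

The frames $Hz_t$ and $H\tilde z_t$ differ only on block $j$. Let the data follow the first on one half of that block and the second on the other half, exchanging the halves at each visit. In either explanation, the outliers have column parameter $(1-1/p)/2\le\kappa_o$. They hit each row at most $\lceil\alpha/(2p)\rceil\le\lceil b_o\alpha\rceil$ times. ∎

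## Appendix C: Proof of Theorem 2.1

**Lemma C.1.** *Let $1\le s\le\alpha$. Let the $g_t$ be independent standard Gaussian vectors, and let the $B_t$ be fixed matrices with $\|B_t\|\le1$ and $\|B_t\|_F^2\le s$. Put $M=\sum_{t=1}^\alpha B_t(g_tg_t'-I)B_t'$. Then $\|M\|\le C\sqrt{\alpha s}$ with probability at least $1-2e^{-s}$.*

*Proof.* Let $\xi$ have law $\rho=N(0,I/s)$, and put $q_t(\theta)=\|B_t'\theta\|^2$. Diagonalizing $B_tB_t'$ gives $\mathbb Eq_t(\xi)^2\le3$ and $\mathbb Ee^{sq_t(\xi)/4}\le e^{s/2}$. Hence the symmetric event
$$\mathcal E=\Big\{\max_tq_t(\xi)\le16\sqrt{\alpha/s}\Big\}$$
has probability at least $1-\alpha e^{-2\sqrt{\alpha s}}\ge1/2$.

For $\|v\|\le1$, let $\rho_v$ be the law of $v+\xi$ given $\mathcal E$. It has mean $v$, and
$$\mathrm{KL}(\rho_v\|\rho)\le s/2+\log2\le2s,\qquad \mathbb E_{\rho_v}q_t^2\le56 .$$
It is supported in $\Theta=\{\theta:\max_tq_t(\theta)\le1/(4\lambda)\}$, where $\lambda=\sqrt{s/\alpha}/136$.

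For $|u|\le1/4$, we have $\mathbb Ee^{u(\chi_1^2-1)}\le e^{2u^2}$. So each of the two integrals
$$\int_\Theta\exp\Big(\pm\lambda\,\theta'M\theta-2\lambda^2\sum_tq_t(\theta)^2\Big)\,d\rho(\theta)$$
has expectation at most one. By Markov's inequality, both are at most $e^s$ with probability at least $1-2e^{-s}$.

On that event, a change of measure and Jensen's inequality give, for all $v$ at once,
$$|\mathbb E_{\rho_v}\theta'M\theta|\le112\lambda\alpha+3s/\lambda\le C\sqrt{\alpha s}.$$
Finally, $v'Mv=\mathbb E_{\rho_v}\theta'M\theta-\mathbb E_{\rho_0}\theta'M\theta$. ∎

**Lemma C.2.** *Assume the Gaussian model, with noise as in Theorem 2.3 and $\sigma\le1$. Suppose that each row is missing in at most a fraction $\beta<1/2$ of the frames, and that $r+r_v\le s\le\alpha$. Put $\hat\Sigma_{ij}=(YY')_{ij}/|O_i\cap O_j|$. With probability at least $1-2e^{-s}$, the matrix $\hat P$ of the top $r$ eigenvectors of $\hat\Sigma$ satisfies*
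$$\operatorname{dist}(\hat P,P)\le\frac{Cf}{1-2\beta}\sqrt{\frac s\alpha}+2\sigma^2 .$$

*Proof.* Let $o_i=|O_i|/\alpha$, and write $|O_i\cap O_j|/\alpha=o_io_j(1+\Gamma_{ij})$. Then $\Gamma$ is the covariance matrix of the variables $\mathbf 1_{O_i}/o_i$ at a uniformly random frame. It is positive semidefinite, and its diagonal entries are at most $\beta/(1-\beta)<1$.

Schur's inequality for entrywise products gives $\|\Gamma\circ X\|\le\max_i\Gamma_{ii}\,\|X\|$ for every $X$. Expand $(1+\Gamma_{ij})^{-1}$ as a geometric series. It follows that entrywise division by $|O_i\cap O_j|/\alpha$ multiplies the spectral norm by at most
$$\frac1{(1-\beta)^2}\sum_{k\ge0}\Big(\frac\beta{1-\beta}\Big)^k\le\frac2{1-2\beta}.$$

Lemma C.1 gives $\|YY'-\mathbb EYY'\|\le C\lambda^+\sqrt{\alpha s}$. Since $\mathbb E\hat\Sigma=P\Lambda P'+\Sigma_v$,
$$\|\hat\Sigma-P\Lambda P'\|\le\frac{C\lambda^+}{1-2\beta}\sqrt{\frac s\alpha}+\sigma^2\lambda^- .$$
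The Davis–Kahan bound $\operatorname{dist}(\hat P,P)\le2\|\hat\Sigma-P\Lambda P'\|/\lambda^-$ finishes the proof. ∎

**Proof of Theorem 2.1.** Suppose that $\kappa<\kappa^*(b)$, so that $mb<1$. Then (1) holds with $h=\lceil b\alpha\rceil$ as soon as
$$\alpha\ge\frac{m+3(m+1)r/\eta}{1-mb}.$$
Gaussian coefficients are almost surely in general position, so Theorem 2.2 gives exact recovery.

At least $r$ frames are needed even without erasures. Indeed, take a uniformly random hyperplane in $\mathbb R^{r+1}$. Given fewer than $r$ frames, its normal is uniform on a sphere of positive dimension.

If $b<1/2$, Lemma C.2 with $\sigma=0$ and $s=r+1$ gives $D(\epsilon)=O(r/\epsilon^2)$ for every $\kappa$. The remaining assertions were proved in Appendix B. ∎

## Appendix D: Proof of Theorem 2.3

Let $\Psi_*=I-PP'$. Let $\Pi_t$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}[P,I_{T_t}]$.

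**Lemma D.1 (Spectral gap).** *Suppose that $\pi(T_t)\le\kappa<1$ for all $t$, and that each row is missing at most $h$ times. Then every unit vector $x\perp\operatorname{span}(P)$ satisfies*
$$\sum_t\|\Pi_tx\|^2\ge\frac{2\eta}{5m}(\alpha-mh).$$

*Proof.* Draw a set $S$ of $r$ rows with probability $\det(P_{[S]})^2$. By the Cauchy–Binet formula, $\Pr(S\cap T=\emptyset)=\det(I-P_{[T]}'P_{[T]})$. Hence
$$1-\pi(T)\le\Pr(S\cap T=\emptyset)\le1-\|P_{[T]}\|^2 .\tag{6}$$

Put $\delta=2\eta/m\le1$. Call frames $t,u$ *adjacent* if $S$ avoids $T_t\cup T_u$ with probability at least $\delta$. Every frame is adjacent to itself, since $1-\kappa\ge2\eta$.

Among any $m+1$ frames, two distinct ones are adjacent. Indeed, by (6) and Bonferroni's inequality, their $\binom{m+1}2$ pairwise avoidance probabilities sum to at least $(m+1)(1-\kappa)-1=(m+1)\eta$.

Let $\varepsilon_t=\|\Pi_tx\|$. Choose $v_t$ supported on $T_t$ with $\Psi_*v_t=x-\Pi_tx$. Then $\|v_t\|^2\ge1-\varepsilon_t^2$. For adjacent $t,u$, the upper bound in (6), applied to $T_t\cup T_u$, gives
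$$\delta\|v_t-v_u\|^2\le\|\Psi_*(v_t-v_u)\|^2\le(\varepsilon_t+\varepsilon_u)^2 .\tag{7}$$

Now partition the frames into clusters. Repeatedly choose as center a remaining frame with the smallest $\varepsilon_t$, and remove it together with all remaining frames adjacent to it. Distinct centers are not adjacent, so there are at most $m$ clusters.

Consider a cluster $Q$ with center $t$. Each row is observed in at least $|Q|-h$ of its frames, and $v_u$ vanishes on $\Omega_u$. So (7) gives
$$(|Q|-h)_+(1-\varepsilon_t^2)\le\sum_{u\in Q}\|(v_t)_{\Omega_u}\|^2\le\frac4\delta\sum_{u\in Q}\varepsilon_u^2 .$$
Also $|Q|\varepsilon_t^2\le\sum_{u\in Q}\varepsilon_u^2$. Therefore $|Q|-h\le(5/\delta)\sum_{u\in Q}\varepsilon_u^2$. Summing over the clusters proves the lemma. ∎

**One update.** In the rest of the proof, constants depend on $\kappa,b,f$. Condition on the current estimate $U$, and suppose that $d=\operatorname{dist}(U,P)\le d_0\le(1-\kappa)/2$.

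We have $I_{T_t}'\Psi_*I_{T_t}\succeq(1-\kappa)I$ and $\|\Psi-\Psi_*\|=d$. So the matrices $J_t$ in (2) have norm at most $C$, and they are within $Cd$ of their values $J_t^*$ at $U=P$. Moreover, $\Psi_*J_t^*=\Psi_*-\Pi_t$. Let $\bar J=\alpha^{-1}\sum_tJ_t$. For $\alpha\ge2m/(1-mb)$, Lemma D.1 with $h=\lceil b\alpha\rceil$ gives
$$\|\Psi_*\bar J\|\le1-\gamma+Cd.\tag{8}$$

Put $\Delta=\Psi P$, so that $\|\Delta\|=d$. Since $(I-J_t)I_{T_t}=0$ and $J_tP=J_t\Delta$, the filled matrix is $\hat L=PA+Z$, where
$$Z=V-E,\qquad E=[J_t\Delta a_t]_t,\qquad V=[(I-J_t)\nu_t]_t .$$
Let $\tau=\sqrt{s/\alpha}$ be small. After rescaling, four applications of Lemma C.1 show that, with probability at least $1-8e^{-s}$,
$$\sigma_r(A)^2\ge\alpha\lambda^-/2,\qquad\|E\|\le Cd\sqrt{\alpha\lambda^-},\qquad\|V\|\le C\sigma\sqrt{\alpha\lambda^-},$$
$$\Big\|\sum_t(J_t-\bar J)\Delta(a_ta_t'-\Lambda)\Big\|\le C\tau d\,\alpha\lambda^- .$$
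Here $\sigma_r(A)$ is the least singular value of $A$. For the last bound when $d>0$, stack $(J_t-\bar J)\Delta\Lambda^{1/2}/d$ above $\Lambda^{1/2}$ and take the off-diagonal block.

The last sum equals $(E-\bar J\Delta A)A'$, because $\sum_t(J_t-\bar J)=0$. Hence
$$\|EA^\dagger-\bar J\Delta\|\le C\tau d.\tag{9}$$

For small $d_0$ and $\sigma_0$, we have $\|Z\|\le\sigma_r(A)/2$. Let $\hat L_r$ be the rank-$r$ truncated SVD of $\hat L$, and let $U_+$ be the new estimate. Then
$$\Psi_*U_+U_+'=\Psi_*\hat L\hat L_r^\dagger=\Psi_*Z\hat L_r^\dagger,\qquad\|\hat L_r-PA\|\le2\|Z\| .$$
For matrices of equal rank, Wedin's bound [15] gives $\|X^\dagger-\tilde X^\dagger\|\le2\|X^\dagger\|\|\tilde X^\dagger\|\|X-\tilde X\|$. Combining it with (8) and (9),
$$\operatorname{dist}(U_+,P)\le\|\Psi_*ZA^\dagger\|+\frac{8\|Z\|^2}{\sigma_r(A)^2}\le(1-\gamma+C\tau+Cd)\,d+C\sigma .$$

**Iteration.** Choose $d_0$ and $\alpha/s$ so that $C\tau+Cd_0\le\gamma/2$. Then choose $\sigma_0$ so that $C\sigma_0\le\gamma d_0/2$. The error stays at most $d_0$ and obeys
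$$\operatorname{dist}(\hat P_{k+1},P)\le(1-\gamma/2)\operatorname{dist}(\hat P_k,P)+C\sigma .$$
A union bound over the mini-batches proves the first claim. For $b<1/2$, Lemma C.2 supplies $\hat P_0$, after enlarging $\alpha/s$ and shrinking $\sigma_0$ if necessary. ∎
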